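# Intrinsic mean shapes beyond Kendall's radius: effective dimension and the cost of inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** The usual theory of intrinsic means on the planar shape space $\Sigma_2^k$ assumes support in a geodesic ball of radius $r<\pi/4$. This article treats $\pi/4\le r\le\pi/2$, where the governing quantity turns out to be $D=\min\{k-1,\sec^2 r\}$. The local minimizers of the Fréchet function form a set of dimension $O(D)$, and an example attains $\lfloor D\rfloor-1$. For fixed $r<\pi/2$ and any $k\le n$, the intrinsic variation can be estimated from $n$ observations at the rate $n^{-1/2}$ in time $n^{O(\sec^2r)}$. Under the randomized Exponential Time Hypothesis, no estimator improves the order of this exponent in the worst case, once $k-1\ge\sec^2r$. Under the gap version of the hypothesis, the trade-off between worst-case risk and running time is determined up to constant factors in the exponent of the time.

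## Contents

1. Introduction
2. Local intrinsic means
3. Computation of the intrinsic mean and variation
4. Lower bounds
5. Examples

## 1. Introduction

Populations of planar shapes, such as those of skulls or brain sections recorded by $k$ landmarks, are often compared through their Fréchet means and variations on the shape space $\Sigma_2^k$ of D. G. Kendall [14]. Bhattacharya and Bhattacharya [2] develop nonparametric tests for this purpose, which they prefer to density estimation because of the high dimension of the space. Their extrinsic statistics come from an eigenvalue problem. For the intrinsic ones they use a theorem of W. S. Kendall [15], which doubles the support radius allowed by Karcher [13]. On $\Sigma_2^k$ it permits any radius $r<\pi/4$, and the local mean it provides is then the global one (Afsari [1]).

We ask how much further the support may be enlarged before intrinsic inference meets a curse of dimensionality of its own.

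We first fix notation. A *k-ad* is an ordered set of $k\ge3$ points of $\mathbb C$, not all equal. Centering and scaling it gives its *preshape*, which we regard, through the Helmert basis, as a unit vector in $\mathbb C^d$, $d=k-1$. A shape is a preshape modulo a unit complex factor, and the geodesic distance is $\arccos|x^*p|$. The diameter of $\Sigma_2^k$ is thus $\pi/2$. If $X$ is a random preshape whose shape has distribution $Q$, the *Fréchet function* and the *intrinsic variation* are

$$F(p)=E\arccos^2|X^*p|,\qquad V=\min_{\|p\|=1}F(p).\tag{1.1}$$

The minimizers form the *intrinsic mean set*. Throughout, $Q$ is supported in a closed ball of radius $r\in[\pi/4,\pi/2]$, whose center need not be known, and

$$D=D(k,r)=\min\{k-1,\ \sec^2r\},\qquad \sec^2(\pi/2)=\infty.\tag{1.2}$$

The ball has the full dimension $2k-4$, and $F$ need be neither convex nor differentiable on it. Nevertheless, the local minimizers of $F$ form a set of dimension $O(D)$. The expected Hessian $\Lambda$, whose nonsingularity is assumed in Theorem 4.2 of [2], has nullity at most $2\pi D$ at each of them. Both bounds have the right order (Theorem 2.4).

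The proof yields an algorithm which finds the global minimum of $F$ to within $\epsilon$, for finitely supported $Q$, in time polynomial in the input length and in $(1+1/(D\epsilon^2))^{D}$ (Theorem 3.1). The last quantity equals $t$ when $\epsilon$ equals

$$\epsilon(D,t)=\big[D\,(t^{1/D}-1)\big]^{-1/2}.\tag{1.3}$$

For $k\le n$ and $A$ larger than an absolute constant, one obtains an estimator of $V$ with running time $n^A$ and risk at most $Cn^{-1/2}+\epsilon(D,n^{cA})$ (Theorem 3.3).

Our lower bound shows that this cannot be improved, whatever the estimator. Under the randomized Gap Exponential Time Hypothesis, if $D\ge CA$, every estimator running in time $n^A$ has worst-case risk at least $\epsilon(D,n^{CA})$ for infinitely many $n$. The ordinary randomized Exponential Time Hypothesis gives the same bound up to a power of $\log n$ (Theorem 4.2). So, for polynomial-time estimation at the rate $n^{-1/2}$ with many landmarks, the radius $\pi/4$ may be replaced by any $r<\pi/2$. The price is an exponent of order $\sec^2r$, and under the latter hypothesis it has to be paid.

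Earlier dimension-free results under an upper curvature bound, such as those of Brunel and Serres [4] and Schötz [23], stay within Kendall's radius. Beyond it, degenerate Hessians on spheres are studied by Eltzner [10] and Pal [21]. Eichfelder et al. [9] compute global means on the 2-sphere by branch and bound. Mixon et al. [20] prove that computing the Fréchet mean in $\mathbb R^d/\pm$ is NP-hard.

The closest lower bounds we know concern a real linear analogue of (1.1), the maximization of $\sum_j|x_j'p|$ over unit vectors (see Markopoulos et al. [18]). Das et al. [6] and Dewasurendra and Jayawardhana [7] show, under the Exponential Time Hypothesis, that the exponent of its running time must grow with the ambient dimension. Exponents of order $\epsilon^{-2}$ are familiar from the covering algorithms of Brandão and Harrow [3] and the hardness results of Goel et al. [11] for other problems. As far as we know, the replacement of the dimension by $\sec^2r$, the resulting fully polynomial approximation scheme for each $r<\pi/2$, and the matching lower bound are new.

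Two remarks delimit these results. First, the lower bounds are worst-case statements. The difficult distributions change with $n$, and nothing is claimed about typical data. Secondly, we have not optimized constants. The algorithm serves to identify the correct exponent and is not proposed for practical use.

## 2. Local intrinsic means

In Sections 2 and 3, $c$ and $C$ denote positive absolute constants, which may change from line to line. Write $h(u)=\arccos^2u$ and $g(s)=h(\sqrt s)$ on $[0,1]$. For complex $z$ with $0<|z|\le1$ put

$$\psi(z)=-\tfrac12h'(|z|)\,z/|z|=-g'(|z|^2)\,z,\qquad\psi(0)=0.$$

**Lemma 2.1.** *One has $2\le-h'\le\pi$, $h'(0)=-\pi$ and $0\le h''\le2$. For $0<s\le1$,*

$$g''(s)\ge\tfrac23s^{-3/2},\qquad -g'(s)-sg''(s)\ge\tfrac13s^{-1/2},\qquad 2sg''(s)\ge-g'(s).\tag{2.1}$$

*For $z,z'$ in the closed unit disc, with $z\ne0$ in (2.3),*

$$h(|z'|)\le h(|z|)-2\,\mathrm{Re}\big(\overline{\psi(z)}(z'-z)\big)+|z'-z|^2,\tag{2.2}$$

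$$|\psi(z')-\psi(z)|\le\min\Big\{\pi,\ \frac{6|z'-z|}{|z|+|z'|}\Big\}.\tag{2.3}$$

*Proof.* With $u=\cos\theta$ and $s=u^2$, differentiation gives

$$h'(u)=-\frac{2\theta}{\sin\theta},\qquad h''(u)=\frac{2(\sin\theta-\theta\cos\theta)}{\sin^3\theta},$$

$$g''(s)=\frac{\sin2\theta-2\theta\cos2\theta}{4u^3\sin^3\theta},\qquad -g'(s)-sg''(s)=\frac{2\theta-\sin2\theta}{4u\sin^3\theta}.$$

The bounds on $h'$ are immediate, and those on $h''$ follow from $\sin\theta\cos\theta\le\theta\le\tan\theta$. The last two numerators vanish at $0$. Their derivatives are $8\theta\sin\theta\cos\theta\ge8\sin^2\theta\cos\theta$ and $4\sin^2\theta\ge4\sin^2\theta\cos\theta$, so they are at least $\frac83\sin^3\theta$ and $\frac43\sin^3\theta$, respectively. This proves the first two inequalities of (2.1). The third restates $h''\ge0$.

For $z=0$, (2.2) holds because $h$ decreases. Otherwise use Taylor's formula with $h'<0$, $h''\le2$ and $|z'|-|z|\ge\mathrm{Re}(\bar z(z'-z))/|z|$.

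Finally, $-h'/2$ is 1-Lipschitz and at most $\pi/2$. Also $|\mathrm{sgn}\,z'-\mathrm{sgn}\,z|\le2|z'-z|/(|z|+|z'|)$, where $\mathrm{sgn}\,z=z/|z|$ and $\mathrm{sgn}\,0=0$. These facts give (2.3), since $\pi+2<6$. □

### 2.1. Distance from the cut locus

The cut locus of $\mu$ is $\{x:x^*\mu=0\}$. Le and Barden [16] showed, under general conditions, that the cut locus of a Fréchet mean carries no mass. We need a quantitative form of this fact which does not involve $k$.

**Proposition 2.2.** *Let the unit vector $\mu$ be a local minimizer of $F$. Put $T=X^*\mu$, $\theta=\arccos|T|$ and $a=a(\mu)=E(\theta\cot\theta)$. Then $T\ne0$ almost surely, $0<a\le1$, and*

$$E\,\psi(T)X=a\mu,\tag{2.4}$$

$$E\big(|X^*v|^2/|T|\big)\le4a\|v\|^2\quad(v\in\mathbb C^d),\tag{2.5}$$

$$E\big(1/|T|\big)\le4aD.\tag{2.6}$$

*Moreover, for every unit vector $p$,*

$$F(p)-F(\mu)\le\min\{5a\|p-\mu\|^2,\ \pi a\}.\tag{2.7}$$

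*Proof.* Let $v\perp\mu$ be a unit vector, $Y=X^*v$, and consider the geodesic $p_\tau=\mu\cos\tau+v\sin\tau$. Set

$$q_v(\tau)=\frac{h(|X^*p_\tau|)+h(|X^*p_{-\tau}|)-2h(|T|)}{2\tau^2}.$$

By (2.2), $q_v(\tau)\le2$. By local minimality, $Eq_v(\tau)\ge0$ for small $\tau$. Now

$$|X^*p_\tau|^2=|T|^2+2\tau\,\mathrm{Re}(\bar TY)+\tau^2(|Y|^2-|T|^2)+O(\tau^3).$$

Hence, on $\{T\neq0\}$, $q_v(\tau)$ tends as $\tau\to0$ to

$$q_v=g'(|T|^2)(|Y|^2-|T|^2)+2g''(|T|^2)(\mathrm{Re}\,\bar TY)^2.\tag{2.8}$$

The limit is $-\infty$ on $\{T=0,Y\ne0\}$ and $0$ on $\{T=Y=0\}$. Fatou's lemma, applied to $2-q_v(\tau)$, shows that the limit has nonnegative expectation. In particular $P(T=0,Y\ne0)=0$. Letting $v$ run through an orthonormal basis of $\mu^\perp$ gives $P(T=0)=0$, and so $0<a\le1$.

By dominated convergence, $F(p_\tau)$ has derivative $-2\,\mathrm{Re}\,(E\psi(T)X)^*v$ at $0$. This vanishes for every $v\perp\mu$, and $\mu^*E\psi(T)X=a$. This proves (2.4).

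Next, (2.1) and (2.8) give

$$\tfrac12(q_v+q_{iv})\le\theta\cot\theta-|Y|^2/(3|T|).$$

Therefore $E(|X^*v|^2/|T|)\le3a$ for unit $v\perp\mu$. For $v=\mu$ the same expectation equals $E|T|\le a$. Its square root is a seminorm in $v$, so (2.5) follows from the triangle and Cauchy–Schwarz inequalities.

If $v$ is the center of the supporting ball, then $|X^*v|\ge\cos r$, and (2.5) gives $E(1/|T|)\le4a\sec^2r$. Summing (2.5) over an orthonormal basis gives $E(1/|T|)\le4ad$. This proves (2.6).

By (2.2), (2.4) and (2.5),

$$F(p)-F(\mu)\le-2a\,\mathrm{Re}\,\mu^*(p-\mu)+E|X^*(p-\mu)|^2\le5a\|p-\mu\|^2.$$

Finally, $F\le\pi^2/4$ everywhere, while $F(\mu)\ge\pi^2/4-\pi E|T|\ge\pi^2/4-\pi a$ by convexity of $h$. □

The support of $Q$ enters the remaining upper bounds only through (2.6). They therefore stay valid if $D$ is replaced by any larger number.

### 2.2. Dimension of the set of local means

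The next result shows that $O(D)$ bits suffice to improve an approximation of a local minimizer by a constant factor.

**Proposition 2.3.** *Let $p$ be a unit vector, $0<\delta\le2$, $0\le\alpha\le1$, and*

$$\ell=\big\lceil10^6\min\{D,(\alpha\delta)^{-2}\}\big\rceil,$$

*the minimum being $D$ if $\alpha=0$. There is a set $\mathcal N(p,\delta,\alpha)$ of at most $C^\ell$ unit vectors, constructed explicitly from $Q$, which comes within $\delta/5$ of every local minimizer $\mu$ with $\|\mu-p\|\le\delta$ and $a(\mu)\ge\alpha$.*

*Proof.* Put $T'=X^*p$, $\sigma=\delta/\sqrt D$ and $S=E\psi(T')X$. Define

$$H=E\frac{XX^*}{|T'|+\sigma}\ \text{ if }D\le(\alpha\delta)^{-2},\qquad H=E\,XX^*\ \text{ otherwise.}$$

Choose a complex subspace $W$ of dimension at most $\ell$ such that

$$w^*Hw\le2\,\mathrm{Trace}(H)/\ell\quad\text{for all unit }w\perp W.\tag{2.9}$$

The span of $\min\{\ell,d\}$ leading eigenvectors will do. Let $W'=W+\mathbb CS+\mathbb Cp$. We claim that every $\mu$ as in the statement lies within $\delta/20$ of $W'$.

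Consider the first choice of $H$, and let $Z=T'-T=X^*(p-\mu)$. By (2.5), (2.6) and the Cauchy–Schwarz inequality,

$$E(|Z|^2/|T|)\le4a\delta^2,\qquad E(|Z|/|T|)\le4a\delta\sqrt D.$$

Since $|T|\le(|T'|+\sigma)(1+|Z|/\sigma)$, it follows that

$$\mathrm{Trace}(H)\le E\frac{1+|Z|/\sigma}{|T|}\le8aD.$$

By (2.3) and $(|T|+|T'|)^2\ge4|T||T'|$,

$$E\big[(|T'|+\sigma)|\psi(T')-\psi(T)|^2\big]\le9E\frac{|Z|^2}{|T|}+6\pi\sigma E\frac{|Z|}{|T|}\le112\,a\delta^2.$$

For unit $w\perp W$, (2.4) and the Cauchy–Schwarz inequality now give

$$|w^*(S-a\mu)|^2=\big|E\,(\psi(T')-\psi(T))\,w^*X\big|^2\le\frac{16aD}{\ell}\,112\,a\delta^2\le(0.043\,a\delta)^2.\tag{2.10}$$

Thus $\mu$ is within $0.043\,\delta$ of $S/a+W\subset W'$.

For the second choice, $\mathrm{Trace}(H)=1$. Then (2.4) gives $a|w^*\mu|\le(\pi/2)(2/\ell)^{1/2}\le0.003\,\alpha\delta$ for unit $w\perp W$. The claim follows.

Let $j\le2\ell+4$ be the real dimension of $W'$. Take a cubic lattice in $W'$ through $p$, with mesh $\delta/(10\sqrt j)$ and hence covering radius $\delta/20$. By comparison of volumes, at most $125^j$ lattice points lie within $2\delta$ of $p$. Let $\mathcal N(p,\delta,\alpha)$ consist of the nonzero ones, normalized. One of these lattice points is within $\delta/10$ of $\mu$, and normalization at most doubles this distance. □

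As in [2], let $\Lambda$ be the expected Hessian of the squared distance at $\mu$. It is the real quadratic form on $\mu^\perp$ whose value at a unit vector $v$ is $2Eq_v$. The proof of Proposition 2.2 shows that it is finite and nonnegative.

**Theorem 2.4.** *Suppose $Q$ is supported in a ball of radius $r$ in $\Sigma_2^k$.*

(a) *For $0<\delta\le1$, the set of local minimizers of $F$ can be covered by $(2/\delta)^{CD}$ balls of radius $\delta$. In particular its upper box dimension is at most $CD$.*

(b) *At every local minimizer, $\Lambda$ has nullity at most $2\pi D$.*

(c) *For all $k\ge3$ and $r\in[\pi/4,\pi/2]$, some such $Q$ has as its intrinsic mean set a torus of dimension $\lfloor D\rfloor-1$, along which $\Lambda$ has nullity at least $\lfloor D\rfloor-1$.*

*Proof.* (a) Start from any unit vector. Apply Proposition 2.3 with $\alpha=0$ and $\delta=2,1,\frac12,\dots$, each time to all vectors obtained at the previous stage. After $i$ stages there are at most $C^{Di}$ vectors, and every local minimizer is within $2^{1-i}$ of one of them. The geodesic distance between shapes is at most $\pi/2$ times the distance between their preshapes.

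(b) By (2.8) and the last inequality of (2.1),

$$q_v\ge\theta\cot\theta-\frac{\pi}{2|T|}\Big(\frac{\mathrm{Im}\,\bar TX^*v}{|T|}\Big)^2.$$

The expression in parentheses is a real linear form in $v$ of norm at most one. Sum over a real orthonormal basis $v_1,\dots,v_j$ of the kernel of $\Lambda$ and take expectations. By (2.6), $0\ge ja-2\pi aD$.

(c) Let $Q$ be uniform on $j=\lfloor D\rfloor$ orthonormal vectors $e_1,\dots,e_j$. They lie at distance $\arccos j^{-1/2}\le r$ from their normalized sum. Here $F(p)=j^{-1}\sum_ig(|e_i^*p|^2)$, and $g$ is strictly convex and strictly decreasing. So the minimizers are exactly the $p$ with $|e_i^*p|^2=1/j$ for all $i$. Their shapes form a torus of dimension $j-1$. Since $F$ is smooth near this torus, its tangent spaces lie in the kernel of $\Lambda$. □

## 3. Computation of the intrinsic mean and variation

Running times are counted in bit operations. A complex vector is called rational if its real and imaginary parts are rational.

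### 3.1. Global minimization of the Fréchet function

**Theorem 3.1.** *Let $Q$ be given by finitely many rational k-ads with rational weights, and be supported in a ball of radius $r$. Given $Q$, an integer $D\ge D(k,r)$ and a rational $\epsilon\in(0,1]$, a deterministic algorithm finds a preshape $\hat p$ and a number $\hat V$ with $F(\hat p)\le V+\epsilon$ and $|\hat V-V|\le\epsilon$, in time*

$$(\text{input length})^{C}\Big(1+\frac1{D\epsilon^2}\Big)^{CD}.\tag{3.1}$$

*Proof.* We first work in exact arithmetic. Put $\delta_j=2^{1-j}$. For each $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $\alpha\ge\epsilon/(2\pi)$, let $J$ be the first index with $\delta_J^2\le\epsilon/(10\alpha)$. Starting from a list $\mathcal L_0$ of one arbitrary unit vector, form

$$\mathcal L_{j+1}=\bigcup_{p\in\mathcal L_j}\mathcal N(p,\delta_j,\alpha),\qquad0\le j<J.$$

Among all vectors produced, return one with the least value of $F$, together with that value.

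Let $\mu$ be a global minimizer. If $a(\mu)\le\epsilon/\pi$, every unit vector is a correct answer, by (2.7). Otherwise $\alpha\le a(\mu)\le2\alpha$ for one of the values of $\alpha$. By induction $\mathcal L_j$ then contains a vector within $\delta_j$ of $\mu$. By (2.7), some $p\in\mathcal L_J$ has $F(p)-V\le10\alpha\delta_J^2\le\epsilon$.

To count the vectors, note that $(\alpha\delta_{J-1})^{-2}\le10/(\alpha\epsilon)\le63/\epsilon^2$. The integers $\ell_j$ of Proposition 2.3 therefore satisfy

$$\sum_{j<J}\ell_j\le C\sum_{i\ge0}\min\{D,\ 63\cdot4^{-i}\epsilon^{-2}\}\le CD\log\Big(1+\frac1{D\epsilon^2}\Big).$$

This accounts for the second factor of (3.1). That factor also absorbs fixed powers of $2/\epsilon$, because $(1+1/(D\epsilon^2))^D\ge1+\epsilon^{-2}$.

It remains to control precision. Using stereographic coordinates, replace each preshape of the data by a rational unit vector within $\min\{\epsilon/20,1/(2\sqrt d)\}$ of it. This changes $F$ uniformly by at most $\pi\epsilon/20$. If $\sec^2r\le d$, the inner products with the center of the ball keep modulus at least $\frac12\cos r$. So in every case (2.6) holds for the new data with $4D$ in place of $D$. Run the procedure with $4D$ and $\epsilon/2$, and evaluate $F$ to within $\epsilon/20$.

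Each new vector is rounded to a rational unit vector within $\delta_j/100$, of bit length polynomial in $d$ and $\log(2/\epsilon)$. This is harmless, since the induction needs only the accuracy $\delta_j/2$. The numbers $X^*p$ are then known exactly. So $S$ can be computed to within $\alpha\delta_j/200$, and by (2.10) the distance from $\mu$ to $W'$ is still at most $\delta_j/20$.

No eigenvectors are needed for (2.9). Rounding the weights $1/(|T'|+\sigma)$ upward gives a rational matrix $\tilde H$ with $H\preceq\tilde H\preceq2H$. Diagonalize the Hermitian form $\tilde H-(\mathrm{Trace}\,\tilde H/\ell)I$ by congruence, using Gaussian elimination. By Sylvester's law it has at most $\ell$ positive squares, and the remaining basis vectors span a suitable $W^\perp$. Thus each vector in the lists costs polynomial time. □

**Remark 3.1.** Suppose the support is covered by several balls, of radii $r_i$, as happens when populations are pooled. Applying (2.5) to each center gives (2.6) with $\min\{k-1,\sum_i\sec^2r_i\}$ in place of $D$. Theorems 2.4(a), (b) and 3.1 hold with this value.

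### 3.2. Estimation with limited running time

Let $F_n$ and $V_n$ be the Fréchet function and variation of an i.i.d. sample $X_1,\dots,X_n$ from $Q$.

**Proposition 3.2.** *For every $k$ and $Q$, $E\sup_p|F_n(p)-F(p)|\le27n^{-1/2}$.*

*Proof.* The contraction inequality of Maurer [19] states the following. If $\phi$ is $L$-Lipschitz on $\mathbb R^2=\mathbb C$ and $\varepsilon_j,\varepsilon_j'$ are independent random signs, then

$$E\sup_p\sum_j\varepsilon_j\phi(z_j(p))\le\sqrt2L\,E\sup_p\sum_j\big(\varepsilon_j\mathrm{Re}\,z_j(p)+\varepsilon_j'\mathrm{Im}\,z_j(p)\big).$$

Take $z_j(p)=X_j^*p$, $\phi(z)=h(\min\{|z|,1\})$ and $L=\pi$. The expectation on the right is at most $\sqrt{2n}$. By symmetrization, $\sup(F_n-F)$ and $\sup(F-F_n)$ each have expectation at most $4\pi n^{-1/2}$. Their sum, plus $|F_n-F|$ at any fixed point, bounds $\sup|F_n-F|$. The last term has expectation at most $(\pi^2/8)n^{-1/2}$. □

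Sampling error is therefore free of the dimension, whatever the support. To account for computation as well, we use the following model.

**Definition 3.1.** Let $3\le k_n\le n$, $\pi/4\le r_n\le\pi/2$ and $D_n=D(k_n,r_n)$, where $k_n$ and $\lfloor D_n\rfloor$ are computable from $n$ in $O(n)$ steps. Let $\mathcal P_n$ be the class of distributions of $k_n$-ads with integer coordinates of at most $n$ bits, whose shapes lie in some ball of radius $r_n$.

For a positive integer $A$, an *estimator with time $n^A$* is a randomized algorithm which receives $n$ i.i.d. observations from $Q\in\mathcal P_n$ and, for all large $n$, stops within $n^A$ steps. An estimator of the variation returns a number $\hat V$ and has loss $|\hat V-V|$. An estimator of the mean returns a preshape $\hat p$ and has loss $F(\hat p)-V$. In either case the *risk* $R_n$ is the supremum over $\mathcal P_n$ of the expected loss.

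**Theorem 3.3.** *There are absolute constants $A_0$ and $c>0$ such that, in the setting of Definition 3.1, for every $A\ge A_0$ the variation and the mean have estimators with time $n^A$ and*

$$R_n\le54n^{-1/2}+\epsilon(D_n,n^{cA})\quad\text{for all large }n.$$

*Proof.* Apply Theorem 3.1 to the empirical distribution, with $D'=\lfloor D_n\rfloor+1$ and a rational $\epsilon$ between $\frac12\epsilon(D',n^{2cA})$ and $\epsilon(D',n^{2cA})$. The time is at most $n^{C+CcA}$, which is at most $n^A$ for suitable $c$ and $A_0$. Since $D_n\le D'\le2D_n$, one has $\epsilon\le\epsilon(D_n,n^{cA})$. Both losses are at most $\epsilon+2\sup|F_n-F|$. □

**Remark 3.2.** Integer coordinates serve only to define running time. The same bound, with an extra term $O(1/n)$, holds for arbitrary $Q$ in the ball if the observed preshapes are rounded to accuracy $1/n$.

**Remark 3.3.** For the variation, the term $n^{-1/2}$ is necessary even with unlimited time. The k-ads $(1,-1,0,\dots,0)$ and $(1,0,-1,0,\dots,0)$ are at distance $\pi/3$, and weights $w,1-w$ on them give $V=w(1-w)\pi^2/9$. The sample distributions for $w=1/4$ and $w=1/4+1/(8\sqrt n)$ have bounded Kullback–Leibler divergence. So the two-point method gives $R_n\ge cn^{-1/2}$.

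## 4. Lower bounds

A *formula of size $\nu$* is a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses, each variable occurring in at most $\Delta$ clauses. It is *$\gamma$-far* if every assignment violates at least $\gamma\nu$ clauses. We use two standard hypotheses, in their randomized forms.

1. *Exponential Time Hypothesis (ETH):* There are $\Delta\ge3$ and $\kappa>0$ such that no randomized algorithm with time $O(2^{\kappa\nu})$ decides the satisfiability of formulas of size $\nu$ with success probability $2/3$.
2. *Gap-ETH:* There are $\Delta\ge3$ and $\kappa,\gamma>0$ such that no such algorithm distinguishes satisfiable formulas from $\gamma$-far ones.

For the first, and the reduction to linearly many clauses, see Impagliazzo et al. [12]. For the second, see Dinur [8] and Manurangsi and Raghavendra [17]. The restriction to bounded occurrence comes from Papadimitriou and Yannakakis [22]. An unsatisfiable formula is $(1/\nu)$-far. Constants in this section may depend on those in the hypothesis used.

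### 4.1. A family of shape distributions

The construction itself is unconditional. It starts from a distribution whose mean set is a torus. A small additional mass then makes the Fréchet function on that torus record the violated constraints of a formula. The grouping of variables into blocks is a standard device (see, e.g., Chen et al. [5]).

**Proposition 4.1.** *Let $\Phi$ be a formula of size $\nu$. Let $1\le m\le\nu$ and $k\ge4m+2$ be integers, $b=\lceil\nu/m\rceil$, and $\gamma\in(0,1]$ rational. In time $(k3^b/\gamma)^{C_0}$ one can compute rational numbers $V_*$ and*

$$G\ge\gamma^8e^{-C_0b}m^{-1/2},\tag{4.1}$$

*and a distribution $Q$ with dyadic weights on finitely many k-ads, such that:*

(i) *the coordinates are integers of at most $C_0\log(k3^b/\gamma)$ bits;*

(ii) *the shapes lie in a ball of radius $\arccos(8m)^{-1/2}$;*

(iii) *$V\le V_*-G$ if $\Phi$ is satisfiable, and $V\ge V_*+G$ if $\Phi$ is $\gamma$-far.*

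*Here $C_0$ depends only on $\Delta$.*

*Proof. Step 1: constraints on angles.* Divide the clauses into blocks $i=1,\dots,m$ and the variables into blocks $j=m+1,\dots,2m$, each of size at most $b$. Put $N=3^b$, $\omega=2\pi/N^2$ and $K=\Delta b+1$. A label $l_i\in\{0,\dots,N-1\}$ of a clause block selects one literal from each of its clauses. A label $l_j$ of a variable block, in the same range, assigns values to its variables. We let every selection and every assignment be represented.

Form a graph on $\{0,\dots,2m\}$. Its edge set $\mathcal E$ consists of all $(u,0)$ with $u\ge1$, and of those $(i,j)$ for which a clause of block $i$ contains a variable of block $j$. Vertices other than $0$ have degree at most $K$, and $2m\le|\mathcal E|\le2mK$. Attach to the edges the following subsets of $\mathbb R/2\pi\mathbb Z$:

$$S_{i0}=\{\omega Nl:0\le l<N\},\qquad S_{j0}=\{-\omega l:0\le l<N\},$$

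$$S_{ij}=\{\omega(Nl_i+l_j):\ l_j\text{ falsifies no literal selected by }l_i\}.$$

If $\Phi$ is satisfiable, suitable labels give angles $\vartheta_0=0$, $\vartheta_i=\omega Nl_i$, $\vartheta_j=-\omega l_j$ with $\vartheta_u-\vartheta_v\in S_{uv}$ for every edge.

Put $\chi=\omega/4$. Say that $\vartheta=(\vartheta_0,\dots,\vartheta_{2m})$ *misses* $(u,v)$ if no point of $S_{uv}$ is at distance less than $\chi$ from $\vartheta_u-\vartheta_v$. We claim that if $\Phi$ is $\gamma$-far, every $\vartheta$ misses a fraction at least $\gamma/(4K^2)$ of the edges.

Indeed, label each $u$ by a point of $S_{u0}$ nearest to $\vartheta_u-\vartheta_0$. The resulting assignment violates clauses in at least $\gamma\nu/b\ge\gamma m/2$ blocks $i$. Each such block has an edge $(i,j)$ for which $l_j$ falsifies a literal selected by $l_i$. Suppose none of $(i,0),(j,0),(i,j)$ were missed. Then $\omega(Nl_i+l_j)$ would be within $3\omega/4$ of $S_{ij}$, and so would belong to it. This is impossible, because $Nl_i+l_j$ modulo $N^2$ determines both labels. A missed edge accounts for at most $K$ blocks $i$, so at least $\gamma m/(2K)$ edges are missed. The claim follows.

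*Step 2: measures on the circle.* Put $\xi=\gamma\tan(\chi/2)/(4K^2)$, so that $\xi\le N^{-2}$. Choose a multiple $L$ of $N^2$ with $4/\xi\le L\le6/\xi$. For each edge define

$$\sigma_{uv}=\sum_{l=0}^{L-1}\delta_{2\pi l/L}+\sum_{s\in S_{uv}}\Big(\frac{\delta_{s-\chi}+\delta_{s+\chi}}{2\cos(\chi/2)}-\delta_s\Big).$$

Every $s\in S_{uv}$ is an atom of the first sum. Hence $\sigma_{uv}$ is a positive measure, with mass between $L$ and $2L$.

The function $U(t)=\sum_l|\sin(t/2-\pi l/L)|$ has period $2\pi/L$. On $[0,2\pi/L]$ it equals $U_0\cos(t/2-\pi/(2L))$, where $U_0=1/\sin(\pi/(2L))$. Therefore $0\le U_0-U\le\tan(\pi/(4L))\le1/L$. For $|t|\le\pi$, the addition formulas give

$$\frac{|\sin\frac{t-\chi}2|+|\sin\frac{t+\chi}2|}{2\cos(\chi/2)}-\Big|\sin\frac t2\Big|=\frac{\sin\big((\chi-|t|)_+/2\big)}{\cos(\chi/2)}.$$

Consequently

$$\int\Big|\sin\frac{t-\tau}2\Big|\,\sigma_{uv}(d\tau)=U(t)+\tan(\chi/2)\,\phi_{uv}(t),\tag{4.2}$$

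where $0\le\phi_{uv}\le1$, $\phi_{uv}=1$ on $S_{uv}$, and $\phi_{uv}=0$ outside the open $\chi$-neighborhood of $S_{uv}$.

*Step 3: a torus of means.* Let $e_0,\dots,e_{2m},f_1,\dots,f_{2m}$ be distinct coordinate vectors of $\mathbb C^d$, and write $p_u=e_u^*p$. Put $\rho_0=2^{-1/2}$ and $\rho_u=\rho=1/(2\sqrt m)$ for $u\ge1$. Let $\mathbb T$ be the torus of unit vectors

$$p_\vartheta=\sum_{u=0}^{2m}\rho_u\exp(\mathrm i\vartheta_u)\,e_u.$$

Let $Q_0$ give $e_u$ the weight $w_u=\lambda/|g'(\rho_u^2)|$, where $\lambda$ makes the total one. By Lemma 2.1, $2\lambda\rho_u/\pi\le w_u\le\lambda\rho_u$. So $\lambda\ge1/\sum_u\rho_u\ge1/(2\sqrt m)$.

By (2.1), $g(s)+\frac83\sqrt s$ is convex. Its tangent inequality at $\rho_u^2$ reads

$$g(|p_u|^2)\ge g(\rho_u^2)+g'(\rho_u^2)(|p_u|^2-\rho_u^2)+\frac4{3\rho_u}(|p_u|-\rho_u)^2.$$

Let $F_0$ be the Fréchet function of $Q_0$, and $V_0$ its constant value on $\mathbb T$. Multiplying by $w_u$ and summing, we obtain for unit $p$

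$$F_0(p)-V_0\ge\lambda\Big(1-\sum_u|p_u|^2\Big)+\frac{8\lambda}{3\pi}\sum_u(|p_u|-\rho_u)^2\ge\frac{\mathrm{dist}(p,\mathbb T)^2}{4\sqrt m},\tag{4.3}$$

where the distance is Euclidean.

*Step 4: the perturbation.* Put $\beta=\xi/(8L)$. For an edge $(u,v)$ and an angle $\tau$, define

$$y=e_u-(\rho/\rho_v)\exp(-\mathrm i\tau)\,e_v,\qquad x_{uv}(\tau)=(1-\beta^2\|y\|^2)^{1/2}f_u+\beta y.$$

Here $\|y\|^2\le2$, and $x_{uv}(\tau)$ is a unit vector with

$$|x_{uv}(\tau)^*p_\vartheta|=2\beta\rho\,\Big|\sin\frac{\vartheta_u-\vartheta_v-\tau}2\Big|.$$

Let $Q_1$ be the sum over edges of the images of $\sigma_{uv}/(L|\mathcal E|)$ under $x_{uv}$. Its mass $M$ lies in $[1,2]$. Put $F_1(p)=\int h(|x^*p|)\,Q_1(dx)$ and

$$F_*=\frac{\pi^2M}4-\frac{2\pi\beta\rho}L\big(U_0+\tan(\chi/2)\big),\qquad\Gamma=\frac{\pi\beta\rho\xi}L.$$

Lemma 2.1 gives $0\le h(t)-\pi^2/4+\pi t\le t^2$. Together with (4.2), this yields

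$$F_1(p_\vartheta)-F_*=\frac{2\pi\beta\rho}{L|\mathcal E|}\sum_{(u,v)\in\mathcal E}\Big[U_0-U+\tan(\chi/2)(1-\phi_{uv})\Big](\vartheta_u-\vartheta_v)+\mathrm{err},$$

with $0\le\mathrm{err}\le8\beta^2\rho^2\le\Gamma/2$. The terms $U_0-U$ contribute between $0$ and $2\pi\beta\rho/L^2\le\Gamma/2$. By Step 1,

$$\min_{\mathbb T}F_1\le F_*+\Gamma\ \text{ if $\Phi$ is satisfiable},\qquad\min_{\mathbb T}F_1\ge F_*+2\Gamma\ \text{ if $\Phi$ is $\gamma$-far}.\tag{4.4}$$

We also need a Lipschitz bound. For $z\in\mathbb C^d$,

$$|x_{uv}(\tau)^*z|\le|f_u^*z|+|z_u|+(\rho/\rho_v)|z_v|.$$

By the degree bound and the Cauchy–Schwarz inequality, the sum of the right side over all edges is at most $(2K\sqrt m+\sqrt{2m})\|z\|\le3K\sqrt m\,\|z\|$. Each edge carries mass at most $1/m$, and $h$ is $\pi$-Lipschitz. Hence

$$|F_1(p)-F_1(p')|\le10Km^{-1/2}\|p-p'\|.\tag{4.5}$$

*Step 5: the mixture.* Put $\eta=\Gamma\sqrt m/(200K^2)$. By (4.3) and (4.5),

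$$0\ge\min(F_0+\eta F_1)-V_0-\eta\min_{\mathbb T}F_1\ge\min_{t\ge0}\frac{t^2/4-10K\eta t}{\sqrt m}=-\frac{\eta\Gamma}2.$$

Let $Q'=(Q_0+\eta Q_1)/(1+\eta M)$, and note that $\eta M\le1$. By (4.4), the variation of $Q'$ lies at least $\eta\Gamma/8$ below the number

$$\big(V_0+\eta F_*+\tfrac54\eta\Gamma\big)/(1+\eta M)\tag{4.6}$$

if $\Phi$ is satisfiable, and at least $\eta\Gamma/8$ above it if $\Phi$ is $\gamma$-far. Since $\Gamma\sqrt m=\pi\xi^2/(16L^2)$ is of order $\xi^4$,

$$\eta\Gamma\ge c\,\xi^8K^{-2}m^{-1/2}\ge\gamma^8e^{-Cb}m^{-1/2}.$$

Let $o$ be the normalized sum of the $4m+1$ vectors $e_u,f_u$. Since $\beta\le1/32$, every atom $x$ of $Q'$ satisfies

$$|x^*o|\ge\frac{(1-2\beta^2)^{1/2}-2\beta}{\sqrt{4m+1}}\ge\frac{0.4}{\sqrt m}.$$

Finally, put $\zeta=\eta\Gamma/200\le0.005\,m^{-1/2}$. Write each atom as a centered k-ad, multiply it by an integer of order $\sqrt k/\zeta$, and round, so that its preshape moves by at most $\zeta$. Round the weights to dyadic probabilities with total error at most $\zeta$. Call the result $Q$.

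Then (i) holds, and so does (ii), since $0.395>8^{-1/2}$. The variation changes by at most $(\pi+\pi^2/4)\zeta\le6\zeta$. So (iii) holds for a rational $V_*$ within $\zeta$ of (4.6) and a rational $G\in[\eta\Gamma/20,\eta\Gamma/16]$. There are $O(mKL)$ atoms, each given by elementary functions, which gives the stated time. □

### 4.2. The risk of an arbitrary estimator

**Theorem 4.2.** *Assume ETH. There is a constant $C_1$ such that, in the setting of Definition 3.1, if $D_n\ge C_1A$ for all large $n$, then every estimator of the variation or of the mean with time $n^A$ satisfies*

$$R_n\ge(\log n)^{-9}\,\epsilon(D_n,n^{C_1A})\quad\text{for infinitely many }n.\tag{4.7}$$

*Under Gap-ETH the same statement holds without the factor $(\log n)^{-9}$.*

*Proof.* Suppose the bound fails for all large $n$. We construct an algorithm that contradicts the hypothesis. Take $\gamma=1/\nu$ under ETH, and the constant $\gamma$ under Gap-ETH. We may assume $\kappa$ and $\gamma$ rational.

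Given a formula $\Phi$ of large size $\nu$, put

$$n=\big\lceil2^{\kappa\nu/(C_2A)}\big\rceil,\qquad m=\min\{\lfloor D_n/8\rfloor,\nu\},\qquad b=\lceil\nu/m\rceil.$$

The integer $C_2$ is fixed below and depends only on $\Delta$. Then $\nu\le C_3A\log n$, with $C_3=C_2/(\kappa\log2)$. We require $C_1\ge\max\{16,64C_3\}$.

If $m=\nu$, then $b=1$. Otherwise $D_n/16\le m<\nu$, and

$$b\le32\nu/D_n\le\tfrac12\log n.\tag{4.8}$$

In both cases $3^b\le n$ and $1/\gamma\le n$ for large $\nu$.

Apply Proposition 4.1 with $k=k_n$. Since $8m\le D_n$, we have $k_n\ge4m+2$, and the resulting $Q$ belongs to $\mathcal P_n$. Draw $n$ observations from $Q$ and run the estimator. If it returns a preshape $\hat p$, let $\hat V$ be $F(\hat p)$, computed to within $G/4$ from the known $Q$. Declare $\Phi$ satisfiable if $\hat V<V_*$.

All this takes time at most $n^{C_2A}$, for a constant $C_2$ depending only on $C_0$. This fixes $C_2$, and the time is $O(2^{\kappa\nu})$. If $R_n\le G/10$, Markov's inequality shows that the loss is below $G/2$ with probability at least $4/5$, and the answer is then correct. So it suffices to prove $R_n\le G/10$.

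Put $B=C_1/C_3$ and $\epsilon_n=\epsilon(D_n,n^{C_1A})$. Then

$$\epsilon_n^{-2}\ge D_n\big(e^{B\nu/D_n}-1\big).$$

If $m=\nu$, the right side is at least $Bm$, and $b=1$. Otherwise it is at least $m(e^{Bb/32}-1)$, by (4.8). Given any $c_1>0$, a sufficiently large $C_1$ therefore ensures, by (4.1), that

$$\epsilon_n\le c_1e^{-C_0b}m^{-1/2}\le c_1\gamma^{-8}G.$$

Under Gap-ETH take $c_1=\gamma^8/10$. Under ETH take $c_1=1/10$, and note that $\gamma^{-8}=\nu^8\le(\log n)^9$ for large $\nu$. In each case $R_n\le G/10$. □

**Remark 4.1.** For the variation, nothing is lost by the condition $D_n\ge C_1A$. When $D_n\le C_1A$ one has $\epsilon(D_n,n^{C_1A})\le n^{-1/2}$, and Remark 3.3 applies.

## 5. Examples

We spell out the conclusions in two cases, both in the setting of Definition 3.1.

**Example 1** (A fixed radius). Let $r_n=r\in[\pi/4,\pi/2)$, and suppose $k_n-1\ge\sec^2r$ for large $n$. Then $D_n=\sec^2r$, and $\epsilon(D_n,n^{cA})$ is of order $n^{-cA\cos^2r/2}$. By Theorem 3.3, the rate $n^{-1/2}$ is attained in time $n^A$ with $A\le C\sec^2r$, even if $k_n=n$.

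Taking $\epsilon=1/n$ in Theorem 3.1 keeps the exponent of this order and gives $\sqrt n(\hat V-V_n)\to0$. So whenever the limit theorem for $V_n$ in Theorem 2.5 of [2] applies, it also holds for the computed value $\hat V$.

Conversely, assume ETH and let $A\le\sec^2r/(2C_1)$. By (4.7), every estimator with time $n^A$ has

$$R_n\ge(\cos r)(\log n)^{-9}n^{-1/4}\quad\text{for infinitely many }n.$$

Hence the least exponent $A(r)$ for which the rate $n^{-1/2}$ is attainable satisfies

$$c\sec^2r\le A(r)\le C\sec^2r,$$

with constants independent of $r$ and of the sequence $k_n$.

**Example 2** (A radius approaching the diameter). Let $k_n\to\infty$ and $r_n\to\pi/2$, however slowly. Then $D_n\to\infty$. The function $\epsilon(D,t)$ increases with $D$, so $D_n$ may be replaced in (4.7) by an arbitrarily large constant. Under ETH, therefore, no polynomial-time estimator has risk $O(n^{-\alpha})$ for any $\alpha>0$.

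Suppose further that $D_n\ge\log n$. For each fixed $A'>0$, $\epsilon(D_n,n^{A'})$ is then of order $(\log n)^{-1/2}$. So the risk $O((\log n)^{-1/2})$ is attainable in polynomial time, and under Gap-ETH the risk $o((\log n)^{-1/2})$ is not. On the same class, the exact sample variation $V_n$ has risk at most $27n^{-1/2}$, by Proposition 3.2.
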